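\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{\textbf{\textsf{The Law of Robustness at Every Depth}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much depth can reduce the size of a robust interpolating network. For $n$ random labels on the sphere in $\R^d$, the smallest ReLU multilayer perceptron of depth at most $D$ that fits the data with Lipschitz constant $L$ has
\[
\widetilde\Theta\!\left(\frac{nd}{L^2\min\{D,\sqrt n\}}\right)
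\]
nonzero weights. This holds for every $D\ge3$ and every $L$ between a polylogarithm and $\sqrt d$. It has two consequences for the law of robustness of Bubeck and Sellke. First, the factor of depth lost in their bound is real: networks of size $\widetilde O(d\sqrt n)$, rather than $nd$, interpolate with polylogarithmic Lipschitz constant. Second, the gain stops at depth $\sqrt n$, although parameter counting would allow size as small as $\sqrt{nd}$ when $n\ge d$. The lower bound allows arbitrary real weights. It controls the Gaussian complexity of the network's gradients at a narrow layer. When skip connections and threshold units are both allowed, the counting bound is attained.
\end{abstract}

\section{Introduction}

A neural network can fit $n$ arbitrary labels with far fewer than $n$ parameters. For separated inputs, \citet{VYS} showed that $\widetilde O(\sqrt n)$ parameters suffice if the network is deep. Such a network stores many bits in each weight, and its output can be extremely sensitive to the input. It is therefore unclear whether any of this saving survives when the fitted function must have a small Lipschitz constant.

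\citet{BLN} conjectured that smooth interpolation of generic data requires overparameterization. \citet{BS} proved a general form of this law. For a network with $W$ polynomially bounded weights and depth $D$, their bound reads
\begin{equation}\label{eq:BS}
\Lip(f)\ \ge\ \widetilde\Omega\Big(\sqrt{nd/(WD)}\Big).
\end{equation}
At constant depth, a bounded Lipschitz constant thus costs about $nd$ weights. The factor $D$ comes from a covering argument, and their work leaves open whether deep networks can exploit it. They construct networks with tailored activations and huge parameters that break the $nd$ law, and ask for similar constructions with ReLU networks. Later work has treated other input distributions \citep{WHZ,Peter} and has removed the weight bound for two-layer piecewise linear networks \citep{Shmalo}. It does not determine the role of depth.

This paper determines it for multilayer perceptrons, up to logarithmic factors. The correct law is \eqref{eq:BS} with $D$ replaced by $\min\{D,\sqrt n\}$. Thus \eqref{eq:BS} is attained up to depth $\sqrt n$ and can be strengthened beyond that depth.

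The argument has three parts. First, we express the ability to fit noise through the gradients of the network at random points. These lie in low-dimensional polynomial images, whose Gaussian complexity does not depend on the magnitude of the weights. Second, a network of size $W$ and large depth has a layer of width at most $W/\sqrt n$ among its first $\lceil\sqrt n\rceil$ layers. Everything after that layer affects each gradient through only $W/\sqrt n$ numbers. This gives the ceiling. Third, for the upper bound we split the coordinates into short blocks, compute a Lipschitz interpolant of each block exactly by table lookup, and average the results.

Several techniques are borrowed. The passage to gradients is the Maurey--Pisier interpolation \citep{Pisier}. \citet{BLN} used gradients between oppositely labelled points to handle a narrow linear first layer. We count activation patterns as \citet{BMM} and \citet{BHLM} do. Our bound for polynomial images uses the tensor power method \citep[see][]{Barvinok}, and \citet{ZK} give related covering bounds. Our lookup tables use the bit extraction of \citet{BMM} in the manner of \citet{VYS}. Shifted grids were combined with bit extraction by \citet{Yarotsky}. Storing all grid cells near a data point is the bucketing method of \citet{IM}.

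The results also bear on robust memorization, where a network must classify a ball around each input correctly. \citet{Li} give networks of size $\widetilde O(nd)$, \citet{EYS} study the necessary width, and \citet{KMY} study the size as a function of the radius. The upper bounds of \citet{KMY} are sublinear in $n$ only for radii below about $d^{-1/2}$ times the separation. For well-separated data we obtain $\widetilde O(d\sqrt n)$ nonzero weights at an inverse polylogarithmic radius.

Section~\ref{sec:frame} sets out the model and the complexity bound. Section~\ref{sec:main} presents the lower bound, the constructions, the exact order and the effect of skip connections. Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Framework and Preliminaries}\label{sec:frame}

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $\lambda=\log(nd)$, and a tilde hides powers of $\lambda$. The Euclidean norm is $|\cdot|$.

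\subsection{Data and Robustness}

\begin{assumption}[Generic Data]\label{as:data}
We have $n\ge2$ and $d\ge3$, and:
\begin{enumerate}[label=\alph*.]
\item the inputs $x_1,\dots,x_n$ are independent and uniform on $\Sp$;
\item the labels $y_1,\dots,y_n$ are independent uniform signs, independent of the inputs.
\end{enumerate}
\end{assumption}

We write $\Lip(f)\in[0,\infty]$ for the Euclidean Lipschitz constant of $f$ on $\Sp$. Our lower bounds concern this quantity. Our constructions satisfy their Lipschitz bounds on all of $\R^d$.

\subsection{Network Architecture}

\begin{definition}[Networks]
Let $\sigma(u)=\max\{u,0\}$. A \emph{ReLU network} of depth $D$ computes
\[
f=A_D\circ\sigma\circ A_{D-1}\circ\cdots\circ\sigma\circ A_1,
\]
where $A_j:\R^{m_{j-1}}\to\R^{m_j}$ is affine, $m_0=d$ and $m_D=1$. The outputs of $A_j$ are the \emph{preactivations} of layer $j$, and $m_j$ is its \emph{width}. The \emph{size} is the total number of nonzero weights and biases.

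In a \emph{mixed network}, each hidden unit applies either $\sigma$ or the step function $\mathbf 1\{u>0\}$. In a network \emph{with skip connections}, $A_j$ may read the input and all earlier layers.
\end{definition}

Skip connections are absent unless mentioned. The widths, the positions of the nonzero entries and their real values may all depend on the data. A weight that is used several times is counted each time.

Call a network \emph{reduced} if no layer is empty, every hidden unit has a nonzero outgoing weight, and some weight leaving the input is nonzero. A network computing a nonconstant function becomes reduced when its useless units are deleted. A reduced network of size at most $W$ has fewer than $W$ hidden units, and hence depth at most $W$.

\subsection{Complexity at a Narrow Layer}

For positive integers $W,\ell,m$, let $\mathcal F_{W,\ell,m}$ consist of the functions with $\Lip(f)\le1$ that are computed by a reduced mixed network of size at most $W$ of either of the following kinds:
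\begin{enumerate}[label=\alph*.]
\item it has no skip connections, and some layer $j$ with $1\le j\le\ell$ has width at most $m$ (the output layer qualifies);
\item it may have skip connections, and its depth is at most $\ell$.
\end{enumerate}

\begin{proposition}[Narrow Layer Bound]\label{prop:narrow}
Let $d\ge3$ and $1\le p\le n/2$. Let $u_1,v_1,\dots,u_p,v_p$ be independent and uniform on $\Sp$. Put $V=nm+W\ell\log(ndW)$. With probability at least $1-2e^{-cV}$,
\[
\sup_{f\in\mathcal F_{W,\ell,m}}\ \sum_{i=1}^p\big(f(u_i)-f(v_i)\big)\ \le\ C\sqrt{nV/d}.
\]
\end{proposition}

The layers up to the narrow one contribute the usual product of size and depth. All later layers together contribute $nm$, however many there are.

\section{Depth and Robust Interpolation}\label{sec:main}

We write $D_*=\min\{D,\sqrt n\}$.

\subsection{The Lower Bound}

\begin{theorem}[Law of Robustness with a Depth Ceiling]\label{thm:lower}
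Let Assumption~\ref{as:data} hold and fix integers $W,D\ge1$. With probability at least $1-Ce^{-cn}$, every mixed network $f$ of size at most $W$ and depth at most $D$ with $\frac1n\sum_i(f(x_i)-y_i)^2\le\frac14$ satisfies
\[
\Lip(f)\ \ge\ c\,\sqrt{\frac{nd}{WD_*\log(ndW)}}.
\]
For networks with skip connections, the same holds with $\min\{D,W\}$ in place of $D_*$.
\end{theorem}

For $D\le\sqrt n$ the theorem extends \eqref{eq:BS} to arbitrary weights. Its main content is at larger depths, where it improves \eqref{eq:BS} even for bounded weights. Since depth can be comparable to size, \eqref{eq:BS} alone forces only $W=\widetilde\Omega(\sqrt{nd})$ for a bounded Lipschitz constant. Theorem~\ref{thm:lower} forces $W=\widetilde\Omega(d\sqrt n)$.

\subsection{Matching Constructions}

\begin{theorem}[Deep Robust Interpolation]\label{thm:upper}
Let Assumption~\ref{as:data} hold with $d\ge6\lambda$. With probability at least $1-1/(nd)$ over the inputs, the following hold for every choice of labels in $\{-1,1\}$.
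\begin{enumerate}[label=\alph*.]
\item For every $D\ge3$ and $C\lambda^2\le L\le\sqrt d$, some $L$-Lipschitz ReLU network of depth at most $D$ and size at most $\lambda^Cnd/(L^2D_*)$ interpolates the data exactly.
\item For every $\eta\in(0,1)$, some $C\eta^{-2}$-Lipschitz ReLU network of size at most $\lambda^C(nd)^\eta\, d\sqrt n$ interpolates the data exactly.
\end{enumerate}
All weights and biases of these networks are at most $(nd)^C$ in absolute value.
\end{theorem}

These networks satisfy the weight restriction behind \eqref{eq:BS}, so the depth cannot be removed from that bound. Part (b) shows that, for $n$ and $d$ polynomially related, a polynomial saving over $nd$ is possible with a constant Lipschitz bound.

The construction uses the randomness of the inputs only mildly.

\begin{proposition}[Arbitrary Separated Data]\label{prop:worst}
Let $n\ge2$, $d\ge3$, and let $x_1,\dots,x_n\in\Sp$ have pairwise distances at least $1/2$. For any labels in $\{-1,1\}$, any $D\ge\lambda^C$ and any $\lambda^C\le L\le\sqrt d$, there is an $L$-Lipschitz interpolating ReLU network of depth at most $D$ and size at most $\lambda^C\big(d+nd/(L^2D_*)\big)$.
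\end{proposition}

Such a network has the correct sign on the open ball of radius $1/L$ around every input.

\subsection{The Exact Order}

Let $W^\star(L,D)$ be the least size of a ReLU network of depth at most $D$ that interpolates the data and has $\Lip(f)\le L$.

\begin{theorem}[Size, Depth and Robustness]\label{thm:exact}
Let Assumption~\ref{as:data} hold, let $D\ge3$, and let $C\lambda^2\le L\le\sqrt d$. With probability at least $1-Ce^{-cn}-1/(nd)$,
\[
\frac c\lambda\cdot\frac{nd}{L^2\min\{D,\sqrt n\}}\ \le\ W^\star(L,D)\ \le\ \lambda^C\cdot\frac{nd}{L^2\min\{D,\sqrt n\}}.
\]
\end{theorem}

At $L=\sqrt d$ this is the cost $\widetilde\Theta(n/D_*)$ of memorization with no robustness requirement \citep{VYS}. So at every depth, requiring Lipschitz constant $L$ multiplies the cost of memorization by $d/L^2$, up to logarithms.

\subsection{Skip Connections}

Theorem~\ref{thm:lower} has no ceiling at $\sqrt n$ when skip connections are present. For mixed networks there is none.

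\begin{theorem}[Skip Connections and Step Units]\label{thm:skip}
Let Assumption~\ref{as:data} hold with $n\ge d\ge6\lambda$. With probability at least $1-1/(nd)$, for all $D\ge\lambda^C$ and $\lambda^C\le L\le\sqrt d$, some mixed network with skip connections computes an $L$-Lipschitz interpolant and has depth at most $D$ and size at most
\[
\lambda^C\left(\frac{nd}{L^2D}+\frac{\sqrt{nd}}{L}\right).
\]
\end{theorem}

This matches the last assertion of Theorem~\ref{thm:lower}. Among mixed networks with polylogarithmic Lipschitz constant, skip connections reduce the optimal size from $\widetilde\Theta(d\sqrt n)$ to $\widetilde\Theta(\sqrt{nd})$.

\section{Conclusion}\label{sec:concl}

In a multilayer perceptron, depth substitutes for size in robust interpolation at the same rate as in plain memorization. It stops doing so at the same point, $D=\sqrt n$. The remaining factor $d/L^2$ cannot be avoided by greater depth or larger weights.

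Two questions remain open. The first concerns the lower-order factors. Our bounds differ by powers of $\log(nd)$, and by an additional $(nd)^\eta$ when $L$ is constant. The second concerns networks that have skip connections but only ReLU units. Theorems~\ref{thm:lower} and~\ref{thm:upper} determine their optimal size for $D\le\sqrt n$. At unrestricted depth they only place it between $\widetilde\Omega(\sqrt{nd}/L)$ and $\widetilde O(d\sqrt n/L^2)$.

\appendix

\section{Proof of Proposition~\ref{prop:narrow}}

Let $Z$ denote the supremum. Since $C(\Sp)$ is separable, we may restrict it to a countable uniformly dense subclass. Fix one admissible network for each member of that subclass.

\medskip\noindent\textbf{Step 1: Passing to Gradients.}
For such an $f$, put $F(z)=f(z/|z|)$. By induction on the layers, there is a finite union of hyperplanes outside which all preactivations are locally affine with locally constant signs. This union is a null set of the sphere. Hence, for almost every $z$,
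\begin{equation}\label{eq:grad}
\nabla F(z)=|z|^{-1}\Pi_z\nabla f(z/|z|),\qquad |\nabla F(z)|\le|z|^{-1},
\end{equation}
where $\Pi_z$ is the orthogonal projection onto $z^\perp$.

Write $u_i=g_i/|g_i|$ and $v_i=g_i'/|g_i'|$ with independent standard Gaussian vectors. Set $z_i(\alpha)=g_i\sin\alpha+g_i'\cos\alpha$. Almost surely these paths avoid the origin, so $F$ is absolutely continuous along them. By Fubini's theorem and countability, almost surely they avoid all the exceptional null sets for almost every $\alpha$. Therefore
\[
Z\le\int_0^{\pi/2}\sup_f\sum_{i=1}^p\langle\nabla F(z_i(\alpha)),\dot z_i(\alpha)\rangle\,d\alpha .
\]
For each $\alpha$, the vectors $z_i(\alpha)$ and $\dot z_i(\alpha)$ are independent standard Gaussians. Thus
\begin{equation}\label{eq:pisier}
\E Z\le\frac\pi2\,\E_z\E_g\sup_{G\in K_z}\langle G,g\rangle,\qquad
K_z=\{(\nabla F(z_i))_{i\le p}\}_f\subset\R^{pd},
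\end{equation}
with $z$ and $g$ independent standard Gaussians in $\R^{pd}$.

\medskip\noindent\textbf{Step 2: The Gradients Lie in Few Polynomial Images.}
Fix $z$. Let $j\le\ell$ be the narrow layer of the network. In case (b) of the definition, take the output layer. Let $J_i$ be the Jacobian of the preactivations of layer $j$ at $z_i/|z_i|$. The output is a function of these preactivations, so the chain rule gives
\[
\nabla F(z_i)=|z_i|^{-1}\Pi_{z_i}J_i^{\top}\xi_i\qquad\text{for some }\xi_i\in\R^{m_j},\quad m_j\le m.
\]
Fix $j$, the architecture, and the signs of the preactivations of the first $j$ layers at the $p$ points. By Lemma~\ref{lem:patterns}, there are at most $\exp(CW\ell\log(ndW))$ choices. For each choice, the entries of $J_i$ are polynomials of degree at most $\ell$ in the at most $W$ parameters. We treat the $\xi_i$ as at most $nm$ free variables, which enter linearly.

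\medskip\noindent\textbf{Step 3: Conclusion.}
By \eqref{eq:grad}, $K_z$ lies in the centered ball of radius $(\sum_i|z_i|^{-2})^{1/2}$. Also $\E|z_i|^{-2}=1/(d-2)\le3/d$. Lemma~\ref{lem:width} and \eqref{eq:pisier} give $\E Z\le C\sqrt{nV/d}$.

Finally, $Z$ is a $\sqrt n$-Lipschitz function on a product of $2p$ spheres. Apply \eqref{eq:conc} with $s=\sqrt{nV/d}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Put $\Lambda=\log(ndW)$. Let $T=D_*$, or $T=\min\{D,W\}$ if skip connections are allowed.

\medskip\noindent\textbf{Step 1: Pairing Opposite Labels.}
By Hoeffding's inequality, with probability at least $1-2e^{-n/50}$ the rarer label occurs $p\ge2n/5$ times. Condition on such labels. Using only the labels, form $p$ disjoint pairs $(u_i,v_i)$ of inputs labelled $(+1,-1)$. These inputs are still independent and uniform. If $f$ fits as in the theorem, Cauchy--Schwarz gives
\begin{equation}\label{eq:gap}
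\sum_{i=1}^p(f(u_i)-f(v_i))\ge2p-\sqrt{2p}\,\sqrt{n/4}\ge n/3 .
\end{equation}
In particular, $f$ is nonconstant on the sphere. We may assume that its network is reduced and that $\Lip(f)<\infty$.

\medskip\noindent\textbf{Step 2: Finding a Narrow Layer.}
Take $\ell=\lceil T\rceil$ and $m=\lceil WT/n\rceil$. If the network has depth at most $\ell$, then $f/\Lip(f)\in\mathcal F_{W,\ell,m}$.

Otherwise there are no skip connections and $T=\sqrt n$. The first $\ell$ layers are then hidden and contain fewer than $W$ units in total. One of them has width at most $W/\sqrt n\le m$. So again $f/\Lip(f)\in\mathcal F_{W,\ell,m}$.

Proposition~\ref{prop:narrow} and \eqref{eq:gap} show that, except with probability $2e^{-cn}$, all fitting networks satisfy
\[
\Lip(f)\ge c\sqrt{\frac{nd}{n+WT\Lambda}} .
\]
This proves the theorem when $WT\Lambda\ge c_0n$, for any fixed absolute $c_0>0$.

\medskip\noindent\textbf{Step 3: Very Small Networks Cannot Fit.}
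Suppose $WT\Lambda<c_0n$ with $c_0\le1$. Then $\min\{D,W\}\le T$, because $T=\sqrt n$ forces $W<\sqrt n$. So reduced networks have depth at most $T$.

Condition now on the inputs alone. If $c_0$ is small, Lemma~\ref{lem:patterns} shows that these networks produce at most $e^{n/16}$ vectors $(\operatorname{sign}f(x_i))_{i\le n}$. A fitting network has $\operatorname{sign}f(x_i)\ne y_i$ for at most $n/4$ indices. For a fixed sign vector, this has probability at most $e^{-n/8}$. Hence no reduced network fits, except with probability $e^{-n/16}$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\noindent\textbf{Step 1: Every Block Separates the Data.}
Let $k=\lceil4\lambda\rceil$, so $k\le d-2$. Fix $\lfloor d/k\rfloor$ disjoint blocks of $k$ coordinates. Let $x^{(\nu)}$ be the restriction of $x$ to block $\nu$, and put $p_i^{(\nu)}=30\sqrt d\,x_i^{(\nu)}$.

The density of $\sqrt d\,x_i^{(\nu)}$ is at most
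\[
\frac{\Gamma(d/2)}{\Gamma((d-k)/2)\,(\pi d)^{k/2}}\le(2\pi)^{-k/2}.
\]
An $\ell_1$ ball of radius $k/6$ has volume $(k/3)^k/k!\le(e/3)^k$. Hence, for $i\ne j$,
\[
\mathbb P\big(\|p_i^{(\nu)}-p_j^{(\nu)}\|_1<5k\big)\le\Big(\frac{e}{3\sqrt{2\pi}}\Big)^k\le e^{-k}\le(nd)^{-4}.
\]
Each coordinate of $\sqrt d\,x_i$ exceeds $3\sqrt\lambda$ in absolute value with probability at most $2e^{-9\lambda/2}$. By a union bound, with probability at least $1-1/(nd)$,
\begin{equation}\label{eq:sep}
\|p_i^{(\nu)}-p_j^{(\nu)}\|_1\ge5k,\qquad \|p_i^{(\nu)}\|_\infty\le R:=90\sqrt\lambda\qquad\text{for all $\nu$ and $i\ne j$.}
\end{equation}

\medskip\noindent\textbf{Step 2: Averaging.}
Let $1\le B\le\lfloor d/k\rfloor$ and $\kappa\in[1,k]$. Let $\varphi_\nu$ be the interpolant that Lemma~\ref{lem:block} provides for block $\nu$. Set
\[
f(x)=\frac1B\sum_{\nu=1}^B\varphi_\nu\big(30\sqrt d\,x^{(\nu)}\big).
\]
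Then $f(x_i)=y_i$. The blocks are disjoint, so $\sum_{\nu\le B}|v^{(\nu)}|\le\sqrt B\,|v|$ for every $v$. Thus the Lipschitz constant of $f$ on $\R^d$ is at most
\begin{equation}\label{eq:lip}
60\,k^{3/2}\kappa^{-2}\sqrt{d/B}.
\end{equation}

Run the block networks in parallel. This computes $f$ with depth $3$ and size $CBnk$. For any integer $t\ge1$, it also computes $f$ with
\begin{equation}\label{eq:size}
\text{depth at most }\lambda^{C_1}t\qquad\text{and size at most }\lambda^{C_1}B\,(ne^{3\kappa}/t+t),
\end{equation}
where $C_1$ is absolute. In both cases all entries are at most $(nd)^C$ in absolute value.

\medskip\noindent\textbf{Step 3: Choice of Parameters.}
For (a), take $\kappa=1$ and $B=\lceil3600k^3d/L^2\rceil$. Then \eqref{eq:lip} is at most $L$. The condition $L\ge C\lambda^2$ gives $B\le\lfloor d/k\rfloor$, and $L\le\sqrt d$ gives $B\le3601k^3d/L^2$.

If $D\le\lambda^{C_1}$, use the network of depth $3$. Otherwise use \eqref{eq:size} with $t=\min\{\lfloor D/\lambda^{C_1}\rfloor,\lceil\sqrt n\rceil\}$, which satisfies $D_*/(2\lambda^{C_1})\le t\le2n/D_*$. In either case the size is at most $\lambda^CBn/D_*$.

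For (b), take $B=\lfloor d/k\rfloor$, $\kappa=\max\{1,\eta\lambda/3\}$ and $t=\lceil\sqrt n\rceil$. Then \eqref{eq:lip} is at most $C(k/\kappa)^2\le C\eta^{-2}$, and $e^{3\kappa}\le e^3(nd)^\eta$. \qed

\section{Proof of Proposition~\ref{prop:worst}}

We use the randomized Hadamard transform of \citet{AC}. Pad the dimension to a power of two $\bar d<2d$. Let $U$ be the orthogonal Hadamard matrix times a diagonal matrix of random signs. The fast Hadamard transform computes $Ux$ by a ReLU network of depth $O(\log d)$ and size $O(d\log d)$.

By Hoeffding's inequality, the signs can be chosen so that $\|Uv\|_\infty^2\le C_2\lambda/\bar d$ whenever $v$ is an input or a normalized difference of two inputs. For each such $v$, at least $\bar d/(2C_2\lambda)$ coordinates then satisfy $(Uv)_a^2\ge1/(2\bar d)$.

Permute the coordinates at random and form $\lfloor\bar d/k\rfloor$ blocks of length $k=\lceil10C_2\lambda^2\rceil$. The hypothesis $\lambda^C\le\sqrt d$ ensures $k\le\bar d$. A given block misses the large coordinates of a given difference with probability at most $(nd)^{-5}$. So, for some permutation, every block separates every pair by at least $1/(3\sqrt{\bar d})$ in $\ell_1$.

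After scaling by $15k\sqrt{\bar d}$, condition \eqref{eq:sep} holds with $R=O(k\sqrt\lambda)$. Steps 2 and 3(a) of Appendix~\ref{app:upper} now apply with different powers of $\lambda$ and with depth budget $D/2$. The other half of the depth accommodates $U$. \qed

\section{Proof of Theorem~\ref{thm:exact}}

The hypotheses imply $d\ge6\lambda$, so Theorem~\ref{thm:upper}(a) gives the upper bound.

For the lower bound, let $W=\lfloor c_1nd/(\lambda L^2D_*)\rfloor$ with $c_1$ small. If $W=0$, a network of size $W$ computes zero and does not interpolate. Otherwise $\log(ndW)\le2\lambda$. Theorem~\ref{thm:lower} then shows that every interpolant of size at most $W$ and depth at most $D$ has $\Lip(f)\ge cL/\sqrt{2c_1}>L$. Hence $W^\star(L,D)\ge W+1$. \qed

\section{Proof of Theorem~\ref{thm:skip}}

The blocks will vote on the index of the nearby data point. The votes are added while still packed inside large integers, as in Kronecker substitution. Unpacking is then shared by all blocks.

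\medskip\noindent\textbf{Step 1: The Function.}
Work on the event \eqref{eq:sep}. Take $B=\lceil\lambda^{C_3}d/L^2\rceil$ with $C_3$ large. The hypotheses on $L$ give $\lambda^{C_3}\le B\le d/k$. Let $z\in\R^{Bk}$ consist of the first $B$ blocks of $30\sqrt d\,x$, and let $p_i$ correspond to $x_i$.

Put $r=B/(1000k)$. Round $p_i$ to the nearest point $q_i$ of $(1000k^2)^{-1}\mathbb Z^{Bk}$, so that $\|p_i-q_i\|_1\le r/2$. With the bump $\psi_r$ of \eqref{eq:bump}, set
\[
f(x)=\sum_iy_i\,\psi_r(z-q_i).
\]
The supports are disjoint, $f$ interpolates, and its Lipschitz constant is at most $60\sqrt{dBk}/r\le L$.

Suppose $\hat\imath(z)$ is an index that equals $i$ whenever $z$ lies in the $i$th support. Then $f(x)=y_{\hat\imath}\,\psi_r(z-q_{\hat\imath})$ for every $x$. We pad the list of records $(y_i,q_i)$ to a power of two by repetition, so that every bit string of the relevant length is a valid index.

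\medskip\noindent\textbf{Step 2: Voting.}
Fix a prime $P$ with $20nR\le P\le CnR$. For each block, independently choose a uniformly shifted unit grid and a uniformly random linear map $\mathbb Z^k\to\mathbb Z/P\mathbb Z$. The \emph{address} of a point is the image of its cell index, with the coordinates of that index clamped to $[-\lceil R\rceil-2,\lceil R\rceil+2]$.

Call block $\nu$ \emph{good for $i$} if $p_i^{(\nu)}$ is at distance at least $1/(40k)$ from every grid wall and no other data point has its address. By \eqref{eq:sep}, different data points have different cell indices modulo $P$. So each of the two requirements fails with probability at most $1/20$. By Hoeffding's inequality, we can fix the choices so that every $i$ has at least $4B/5$ good blocks.

The table of block $\nu$ stores $i$ at the address of $p_i^{(\nu)}$ whenever $\nu$ is good for $i$. It stores zero elsewhere. If $z$ lies in the $i$th support, then $\|z-p_i\|_1\le2r$. Hence fewer than $B/10$ blocks have moved by $1/(40k)$ or more in $\ell_1$. More than half of the tables therefore return $i$. We define $\hat\imath$ by bitwise majority.

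\medskip\noindent\textbf{Step 3: Counting the Votes.}
With step units, an integer in $[0,2^s)$ can be split into bits in size and depth $O(s)$, by repeatedly removing the leading bit. A number $u\in[0,K]$ is multiplied by a bit $\beta$ through $\sigma(u-K(1-\beta))$. The clamped cell index takes $O(kR)$ step units, and reduction modulo $P$ takes $O(\lambda)$ conditional subtractions. So the bits of each address are computed in size and depth $\lambda^C$.

Let $t\le\sqrt{nB}$ be a power of two, and let $Q$ be a power of two in $(B,2B]$. Fix one of the $O(\lambda)$ bit positions of the index. Let $\beta_\nu(a)$ be that bit of table $\nu$ at address $a$, taken as zero for $a\ge P$. Write the address of block $\nu$ as $tg_\nu+j_\nu$ with $0\le j_\nu<t$.

A step function of $g_\nu$, of size $O(P/t+1)$, gives the word
\[
w_\nu=\sum_{j<t}\beta_\nu(tg_\nu+j)\,Q^j .
\]
Multiply it by $Q^{t-1-j_\nu}$, using $\log_2t$ conditional multiplications by constants. Then add the $B$ results. There are no carries in base $Q$, so digit $t-1$ of the sum is the number of votes for the bit value $1$. Splitting this single sum into its $O(t\lambda)$ bits reveals that number.

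Over all bit positions, the size is at most $\lambda^C(nB/t+B+t)$ and the depth is at most $\lambda^Ct$.

\medskip\noindent\textbf{Step 4: Retrieving the Record.}
A record $(y_i,q_i)$ has $s\le\lambda^CB$ bits. Let $h$ be the least power of two with $h\ge\max\{1,t/s\}$. Divide the records into pages of $h$ records. A page has between $t$ and $2(t+s)$ bits, and we store it as $O(hs/t)$ words of $t$ bits.

Step functions of $\hat\imath$ select the words of the correct page, in size $O((n/h+1)hs/t)=O(ns/t+t+s)$. We split these words in parallel, mask out the other records, and evaluate $y_{\hat\imath}\psi_r(z-q_{\hat\imath})$. This takes size $\lambda^C(t+s)$ and depth $\lambda^Ct$. The input $z$ is read through skip connections.

The whole network has size at most $\lambda^{C}(nB/t+t+B)$ and depth at most $\lambda^{C_4}t$ for an absolute $C_4$. Take $t$ to be the largest power of two not exceeding $\min\{D/\lambda^{C_4},\sqrt{nB}\}$. Since $B\le d\le n$, we have $B\le\sqrt{nB}$, and the stated bound follows. \qed

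\section{Supporting Lemmas}

The \emph{architecture} of a network consists of its widths, its unit types and the positions of its nonzero entries.

\begin{lemma}[Activation Patterns]\label{lem:patterns}
Fix at most $n$ points of $\R^d$. Consider reduced mixed networks of size at most $W$, possibly with skip connections. Record the architecture and the signs of all preactivations in the first $\ell$ layers at these points. There are at most $\exp(CW\ell\log(ndW))$ possible records.
\end{lemma}

\begin{proof}
There are at most $4^W$ choices of widths and unit types. The nonzero entries occupy at most $W$ of at most $(W+1)(W+d+1)$ positions. This gives at most $\exp(CW\log(ndW))$ architectures.

Fix an architecture and the signs in the layers before $j$. The preactivations of layer $j$ at the given points are then at most $nW$ polynomials, of degree at most $j\le W$, in at most $W$ parameters. By \eqref{eq:warren}, they have at most $(CnW^2)^W$ sign vectors. Multiply over $j\le\ell$.
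\end{proof}

\begin{lemma}[Gaussian Complexity of Polynomial Images]\label{lem:width}
Let $K$ be a subset of a centered Euclidean ball of radius $\rho$. Suppose $K$ is covered by the images of $N$ polynomial maps of $(\theta,\xi)\in\R^a\times\R^s$. Suppose each map has degree at most $J$ in $\theta$ and is linear in $\xi$, where $J,s\ge1$. Then a standard Gaussian vector $g$ satisfies
\[
\E\sup_{v\in K}\langle v,g\rangle\le C\rho\sqrt{\log N+a\log(eJ)+s}.
\]
\end{lemma}

\begin{proof}
Let $q$ be the least even integer that is at least $\log N+a\log(eJ)+s$. For each map $\Phi$, the tensor $\Phi(\theta,\xi)^{\otimes q}$ lies in the span of its coefficients as a polynomial in $(\theta,\xi)$. So the span of $\{v^{\otimes q}:v\in K\}$ has dimension
\[
H\le N\binom{qJ+a}{a}\binom{q+s-1}{q}\le NJ^a2^{q+a}2^{q+s}\le C^q .
\]
The case $H=0$ is trivial. Otherwise choose $v_1,\dots,v_H\in K$ so that the absolute determinant of $v_1^{\otimes q},\dots,v_H^{\otimes q}$ in this span is at least half its supremum. By Cramer's rule, every $v\in K$ satisfies $v^{\otimes q}=\sum_hc_hv_h^{\otimes q}$ with $|c_h|\le2$. Pairing with $g^{\otimes q}$ gives
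\[
\E\sup_{v\in K}\langle v,g\rangle^q\le2\sum_{h=1}^H\E\langle v_h,g\rangle^q\le2H\rho^qq^{q/2}.
\]
Take $q$th roots.
\end{proof}

\begin{lemma}[Lookup Tables]\label{lem:table}
Let $N$ distinct keys and their values lie in $I=\{0,\dots,2^b-1\}$, and let $t\ge1$ be an integer. There is a ReLU network of depth $O(tb)$ and size $O(N/t+tb)$ that maps each key to its value and every other element of $I$ to $0$. Its entries are at most $2^b$ in absolute value in the first and last layers, and at most $C$ elsewhere.
\end{lemma}

\begin{proof}
We may assume $N\ge1$. Sort the keys and split them into consecutive groups of $t$. Pad the last group with records of value $0$. Write the keys and values of group $g$ as a string $\beta_1,\dots,\beta_{2tb}$ of bits, and put $\omega_g=\sum_j\beta_j4^{-j}$. Let $u_g$ be the least original key of group $g$. For an integer $u$, the expression
\[
\omega=\omega_1+\sum_{g\ge2}(\omega_g-\omega_{g-1})\big(\sigma(u-u_g+1)-\sigma(u-u_g)\big)
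\]
is the code of the only group that can contain $u$. Computing it takes size $O(N/t+1)$.

A code lies in $[0,1/12]$ if its first bit is $0$, and in $[1/4,1/3]$ otherwise. So the first bit is $\beta=\sigma(6\omega-\frac12)-\sigma(6\omega-\frac32)$, and $4\omega-\beta$ is the code of the remaining bits.

Read the bits in order, assembling each stored key $a$ and value $v$ by updates of the form $a\leftarrow2a+\beta$. After each record, add $\sigma(2^{-b}v-|u-a|)$ to an accumulator. This adds $2^{-b}v$ if $u=a$, and $0$ otherwise. Finally multiply the accumulator by $2^b$.

Each bit takes $O(1)$ layers of size $O(1)$. For inputs in $I$, all registers are nonnegative and pass through $\sigma$ unchanged.
\end{proof}

\begin{lemma}[Lipschitz Interpolation in One Block]\label{lem:block}
Let $R\ge1$ and $1\le\kappa\le k$. Let $p_1,\dots,p_n\in[-R,R]^k$ have pairwise $\ell_1$ distances at least $5k$, and let $y_i\in\{-1,1\}$. There is a $2k^{3/2}\kappa^{-2}$-Lipschitz function $\varphi:\R^k\to\R$ with $\varphi(p_i)=y_i$ that is computed exactly on $\R^k$ by:
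\begin{enumerate}[label=\alph*.]
\item a ReLU network of depth $3$ and size $O(nk)$, with entries $O(k+R)$;
\item for each integer $t\ge1$, a ReLU network of depth at most $(2kR)^Ct$ and size at most $(2kR)^C(ne^{3\kappa}/t+t)$, with entries $O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: The Function.}
Define
\begin{equation}\label{eq:bump}
\psi_r(v)=\sigma(2-2\|v\|_1/r)-\sigma(1-2\|v\|_1/r).
\end{equation}
This takes values in $[0,1]$, equals $1$ for $\|v\|_1\le r/2$, and vanishes for $\|v\|_1\ge r$.

Take $r=\kappa^2/k\in[1/k,k]$. Round $p_i$ to the nearest $q_i\in k^{-2}\mathbb Z^k$. Then $\|p_i-q_i\|_1\le r/2$ and $\|q_i-q_j\|_1\ge4k>2r+k$. So no axis-parallel unit cube meets the supports of two of the functions $\psi_r(\cdot-q_i)$. Set
\[
\varphi=\varphi_+-\varphi_-,\qquad \varphi_\pm(z)=\sum_{i:\,y_i=\pm1}\psi_r(z-q_i).
\]
This function interpolates and is $2\sqrt k/r$-Lipschitz. The formula proves (a). For (b), it suffices to compute $\varphi_+$, since $\varphi_-$ is treated in the same way.

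\medskip\noindent\textbf{Step 2: Shifted Grids.}
For $\tau\in[0,1)^k$ and $s=0,\dots,k$, consider the unit grid shifted by $\tau_s=\tau+\frac s{k+1}(1,\dots,1)$. Put $\gamma=1/(2k+2)$. In each coordinate, the walls of these grids are spaced $2\gamma$ apart. Each coordinate of a point $z$ is therefore closer than $\gamma$ to a wall of at most one grid. As there are $k+1$ grids, one of them has all its walls at distance at least $\gamma$ from $z$.

For uniformly random $\tau$, the expected number of cells of one grid that meet a given $\ell_1$ ball of radius $r$ is the volume of the sum of that ball and a unit cube. This volume is
\[
\sum_{j=0}^k\binom kj\frac{(2r)^j}{j!}\le\sum_{j\ge0}\frac{(2\kappa^2)^j}{(j!)^2}\le e^{2\sqrt2\,\kappa}\le e^{3\kappa}.
\]
Call a cell \emph{occupied} if it meets the support of $\varphi_+$. Fix $\tau$ so that the grids have at most $(k+1)ne^{3\kappa}$ occupied cells in total.

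\medskip\noindent\textbf{Step 3: Locating the Cell.}
Let $M=\lceil R\rceil+k+4$. Every occupied cell has index in $\{-M,\dots,M\}^k$. Choose continuous piecewise linear functions $h:\R\to\R$ and $e:\R\to[0,1]$, with $O(M)$ breakpoints and slopes $O(k)$, such that for the integers $|j|\le M$:
\begin{itemize}
\item $h=j$ on $[j+\gamma/2,\,j+1-\gamma/2]$, and $e=1$ outside the union of these intervals;
\item $e=0$ on $[j+\gamma,\,j+1-\gamma]$.
\end{itemize}
Put $\chi_s(z)=\sigma\big(1-\sum_ae(z_a-\tau_{s,a})\big)$. If $\chi_s(z)>0$, then $(h(z_a-\tau_{s,a}))_a$ is exactly the index of the cell of $z$ in grid $s$. In that case
\[
u_s(z)=\sum_{a=1}^k\big(h(z_a-\tau_{s,a})+M\big)(2M+1)^{a-1}
\]
is an integer that identifies the cell. By Step 2, $\varphi_+(z)>0$ implies $\chi_s(z)=1$ for some $s$.

\medskip\noindent\textbf{Step 4: Lookup.}
Each occupied cell meets exactly one bump, centered at some $q_i$. For each grid $s$ and coordinate $a$, use Lemma~\ref{lem:table} to store the integer $k^2(q_{i,a}+M+1)$ under the key of that cell. A bit length $b=O(k\log M)$ suffices. Apply these tables to $u_s(z)$, and decode each output $v$ as $v/k^2-M-1$. This gives a vector $Q_s(z)\in\R^k$.

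Suppose $\chi_s(z)>0$. If the cell of $z$ is occupied, then $Q_s(z)$ is the center of the only bump meeting it. If not, every coordinate of $Q_s(z)$ is $-M-1$, while $z_a\ge-M$. Then $\|z-Q_s(z)\|_1\ge k\ge r$. In both cases $\psi_r(z-Q_s(z))=\varphi_+(z)$. It follows that, for every $z\in\R^k$,
\[
\varphi_+(z)=\max_{0\le s\le k}\ \min\big\{\chi_s(z),\ \psi_r(z-Q_s(z))\big\}.
\]
Indeed, a term with $\chi_s(z)=0$ vanishes whatever the tables output. Every other term equals $\min\{\chi_s(z),\varphi_+(z)\}$. If $\varphi_+(z)>0$, some term has $\chi_s(z)=1$.

\medskip\noindent\textbf{Step 5: Size, Depth and Weights.}
Computing all $u_s$ and $\chi_s$ takes two layers and size $O(k^2M)$. The $k(k+1)$ tables run in parallel, with depth $O(tb)$ and total size $O(k^2ne^{3\kappa}/t+k^2tb)$. Carrying $z$ and the $\chi_s$ alongside them costs $O(k)$ per layer. The final formula takes size $O(k^2)$ and depth $O(k)$.

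All entries are $O(1)$ except in $O(1)$ exceptional layers, where they are at most $K=2^{O(b)}$. Take $K$ to be a power of two. Divide the weights of each exceptional layer by $K$, and multiply the biases of every layer by the product of the factors applied up to and including that layer. By homogeneity of $\sigma$, this multiplies the output by $K^{-O(1)}$. Appending $O(b)$ doubling layers of width two restores the output.
\end{proof}

\section{Key Inequalities}

\subsection{Sign Patterns of Polynomials}
Let $s,J,a\ge1$. The number of vectors in $\{-1,0,1\}^s$ realized as the signs of $s$ real polynomials of degree at most $J$ in $a$ variables is at most
\begin{equation}\label{eq:warren}
(CJs)^a .
\end{equation}
See \citet[Theorem 6.2.1]{Mat}. The cases $s<a$ and $a=1$ are elementary.

\subsection{Concentration on Products of Spheres}
Let $d\ge3$, and let $Z$ be an $A$-Lipschitz function on a finite product of copies of $\Sp$, with the Euclidean metric and the uniform measure. Then, for $s\ge0$,
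\begin{equation}\label{eq:conc}
\mathbb P(|Z-\E Z|\ge s)\le2\exp(-cds^2/A^2).
\end{equation}
This follows from the logarithmic Sobolev inequality on the sphere and its tensorization \citep[Chapter 5]{Ledoux}.

\section{Table of Notation}

\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Description}\\
\hline
$n,\ d,\ \lambda$ & Sample size, input dimension, $\log(nd)$\\
$W,\ D,\ D_*$ & Size, depth, $\min\{D,\sqrt n\}$\\
$W^\star(L,D)$ & Least size of an $L$-Lipschitz ReLU interpolant of depth at most $D$\\
$\ell,\ m$ & Bounds on the position and width of a narrow layer\\
$B,\ k$ & Number and length of the coordinate blocks\\
$t$ & Number of table entries packed into one weight\\
$\psi_r$ & Bump supported on the $\ell_1$ ball of radius $r$\\
\hline
\end{tabular}
\end{center}

\end{document}
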